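# PARALLEL FACTOR ANALYSIS BEYOND KRUSKAL'S BOUND BY MEANS OF A BÉZOUT INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rank-1 terms are compatible with uniqueness when only the Kruskal ranks $k_1,k_2$ of two factor matrices are known. For a generic third factor with $I_3\geq3$ rows and $R\geq7(I_3-2)$ columns, uniqueness holds for all such pairs exactly when $R\leq\min(k_1,k_2)+I_3-2$. For $k_1=k_2$, this doubles the excess $R-k_1$ allowed by Kruskal's theorem.

We also consider arbitrary complex tensors, with first two mode ranks $r_1,r_2$, and put $\delta=2R-r_1-r_2$. Any two $R$-term decompositions have the same third factor up to order and scaling, apart from columns on one curve of degree at most $\delta$ and at most $\delta(\delta+1)/2$ further columns in each. Both bounds are attained.

## 1. INTRODUCTION

Consider a decomposition of a complex $(I_1\times I_2\times I_3)$ tensor in nonzero rank-1 terms:

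$$\mathcal A=\sum_{r=1}^R U_r^{(1)}\circ U_r^{(2)}\circ U_r^{(3)}.\tag{1}$$

If $R$ is minimal, this is a Parallel Factor decomposition (PARAFAC). We call (1) *unique* if every decomposition with at most $R$ terms has the same terms. The Kruskal rank $k_n$ of $\mathbf U^{(n)}=[U_1^{(n)}\ldots U_R^{(n)}]$ is the largest $k\leq R$ such that any $k$ columns are linearly independent. Kruskal [1] proved that (1) is unique if

$$k_1+k_2+k_3\geq2R+2.\tag{2}$$

De Lathauwer [2] computes PARAFAC from simultaneous matrix decompositions. His Case 1, to which his Case 2 is reduced, assumes $k_1=k_2=R$ and $k_3\geq2$, so that $R\leq\min(I_1,I_2)$. These assumptions concern each factor separately. We ask how far uniqueness extends under assumptions of that kind.

Derksen [3] showed that (2) is optimal if only the three Kruskal ranks are known. The refinements in terms of ranks and Kruskal ranks in [4], and the uniqueness theorem of [5], still need the ranks of the three factors to sum to at least $2R+2$. Other conditions [2, 4, 6, 7, 8] reach much larger $R$ than ours for generic factors. They are joint conditions on the factors, however, and have to be checked for each combination.

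Curves are known to cause nonuniqueness for certain symmetric tensors [9, 10] and small formats [11]. They also arise in Livšic's theory of commuting operators with imaginary parts of finite rank [12], which suggested looking for them here.

We treat two cases. In Case A (Section 2) we assume

$$R\leq\min(k_1,k_2)+k_3-2,\tag{3}$$

and prove uniqueness under one further rank condition, on $\mathbf U^{(3)}$ alone. In Case B (Section 3), $R$ is arbitrary, and we describe how two decompositions can differ. Section 4 shows that the bounds are sharp.

Throughout, we compare (1) with a second decomposition of $\mathcal A$, having $\tilde R$ terms and factors $\tilde{\mathbf U}^{(n)}$. Let $r_n$ be the dimension of the span of the mode-$n$ vectors of $\mathcal A$, and put

$$\delta=R+\tilde R-r_1-r_2.$$

For two PARAFACs in Case 1 of [2], we have $\delta=0$.

We regard the columns of the third factors as points of $\mathbb P^{I_3-1}$. For a set $X$ of points, $m(X)$ and $\tilde m(X)$ count the columns of $\mathbf U^{(3)}$ and $\tilde{\mathbf U}^{(3)}$ in $X$. A column of $\mathbf U^{(3)}$ is *lost* if it is collinear with no column of $\tilde{\mathbf U}^{(3)}$. The Hilbert function $h_X(t)$ is the dimension of the space of forms of degree $t$, modulo those vanishing on $X$. For the columns of a matrix, it is the rank of the $t$-fold Khatri-Rao power.

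"Generic" means outside a proper algebraic subset. For $\mathbf U^{(3)}$ this subset never depends on the other two factors, which may be chosen afterwards.

## 2. CASE A: $R\leq\min(k_1,k_2)+k_3-2$

We begin with an inequality that holds for all $R$. Kruskal's proof counts columns on a hyperplane through the rank of a linear combination of slices. To count columns on a hypersurface, we use matrix coefficients, as in lower bounds on tensor rank [13]. We take them from a generalized Clifford algebra [14].

**Theorem 1** *Let $Z$ be the zero set of a form $f$ of degree $u\geq1$. Any two decompositions of $\mathcal A$ satisfy*

$$|m(Z)-\tilde m(Z)|\leq u\delta .$$

*Proof.* Let $\mathbf A_1,\ldots,\mathbf A_{I_3}$ be the $(I_1\times I_2)$ slices of $\mathcal A$. Let $\mathbf L(x)=\sum_ix_i\mathbf L_i$ be an $(n\times n)$ matrix of linear forms. By (1),

$$\sum_i\mathbf A_i\otimes\mathbf L_i=(\mathbf U^{(1)}\otimes\mathbf I_n)\cdot\mathrm{diag}\big(\mathbf L(U_1^{(3)}),\ldots,\mathbf L(U_R^{(3)})\big)\cdot(\mathbf U^{(2)}\otimes\mathbf I_n)^T.$$

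Let $\nu$ be the nullity of the block-diagonal matrix, and $\tilde\nu$ its counterpart for the second decomposition. The outer factors have ranks at least $nr_1$ and $nr_2$. By Sylvester's inequality, the left side has rank at least $n(r_1+r_2-R)-\nu$. By the second decomposition, its rank is at most $n\tilde R-\tilde\nu$. Using also the symmetric argument, we obtain

$$|\nu-\tilde\nu|\leq n\delta.\tag{4}$$

Write $f=\ell_1^u+\cdots+\ell_s^u$ with linear forms $\ell_j$. Let $\omega$ be a primitive $u$-th root of unity, $\mathbf D=\mathrm{diag}(1,\omega,\ldots,\omega^{u-1})$, and $\mathbf S$ the cyclic shift with $\mathbf{DS}=\omega\mathbf{SD}$. Define

$$\mathbf G_1=\ell_1,\qquad \mathbf G_j=\mathbf G_{j-1}\otimes\mathbf D+\ell_j\,\mathbf I\otimes\mathbf S .$$

If $\mathbf{XY}=\omega\mathbf{YX}$, then $(\mathbf X+\mathbf Y)^u=\mathbf X^u+\mathbf Y^u$, because the intermediate Gaussian binomial coefficients vanish at $\omega$. By induction, $\mathbf G=\mathbf G_s$ satisfies $\mathbf G^u=f\,\mathbf I_w$, where $w=u^{s-1}$.

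Choose a linear form $\ell$ that vanishes at no column of either third factor. Let $\mathbf L$ be block bidiagonal, with $u$ diagonal blocks $\mathbf G$ and superdiagonal blocks $-\ell\,\mathbf I_w$. At any column $c$, a vector $(v_1,\ldots,v_u)$ is in the kernel of $\mathbf L(c)$ exactly when

$$v_{j+1}=\mathbf G(c)v_j/\ell(c)\quad(j<u),\qquad \mathbf G(c)^uv_1=0.$$

The nullity is therefore $w$ if $f(c)=0$, and zero otherwise. Substitute $\nu=w\,m(Z)$, $\tilde\nu=w\,\tilde m(Z)$ and $n=uw$ in (4). ∎

**Corollary 2**

*(a) The set $X$ of lost columns satisfies $h_X(t)\leq(t+1)\delta$ for all $t\geq1$.*

*(b) If $\mathbf U^{(3)}$ is generic and $u\delta<\binom{u+I_3-1}{u}-I_3$, then at most $u\delta$ columns are lost.*

*Proof.* Suppose that $X'\subseteq X$ is the common zero set of some forms of degree $u$. A generic combination of these forms vanishes at no column, of either factor, outside $X'$. Theorem 1 then gives $|X'|\leq u\delta$.

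(a) Choose $X'\subseteq X$ with $|X'|=h_{X'}(t)=h_X(t)$, and fix representatives of its points. For $x\in X'$ there is a form $f_x$ of degree $t$ that equals one at $x$ and zero on the rest of $X'$. Let $c\notin X'$.

If some $f_x(c)\neq0$, multiply $f_x$ by a linear form vanishing at $x$ but not at $c$. Otherwise, take a form $\phi$ of degree $t$ with $\phi(c)\neq0$, and multiply $\phi-\sum_x\phi(x)f_x$ by a linear form not vanishing at $c$. Either product vanishes on $X'$ but not at $c$. Hence we may take $u=t+1$.

(b) The trisecant lemma [15, Prop. 2.6] concerns an irreducible variety $Y$ spanning $\mathbb P^N$. It states that the span of $s\leq N-\dim Y$ generic points of $Y$ contains no other point of $Y$. For the Veronese variety, this says that $s\leq\binom{u+I_3-1}{u}-I_3$ generic points are cut out by forms of degree $u$. Thus $X$ has no subset of size $u\delta+1$. ∎

Now put

$$d=2R-k_1-k_2,\qquad g=2R+2-k_1-k_2-k_3,$$

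so that $g$ is the amount by which (2) fails. It suffices to retain $g$ columns. The device of projecting out known columns is taken from [16].

**Lemma 3** *Assume (3), $R\geq d+2$ and $\tilde R\leq R$. Then $\delta\leq d$. If at least $g$ columns are not lost, the two decompositions have the same terms.*

*Proof.* Fix $r$ and split the other indices into groups of sizes at most $k_2-1$ and $k_3-1$. Choose functionals in modes 2 and 3 that annihilate the respective groups, but not column $r$. Their product shows that $\mathbf U^{(2)}\odot\mathbf U^{(3)}$ has full column rank. Hence $r_1=\operatorname{rank}\mathbf U^{(1)}\geq k_1$. Likewise $r_2\geq k_2$, so $\delta\leq d$.

For $g\leq0$ the second claim is Kruskal's theorem, so let $g\geq1$. From (3) we have

$$g\leq R-k_n\leq k_3-2,\qquad k_n\geq2\qquad(n=1,2).\tag{5}$$

Reorder and rescale so that $\tilde U_j^{(3)}=U_j^{(3)}$ for $j\leq g$. Take the third mode modulo these $g$ independent vectors. Then (1) retains $R-g$ terms, with Kruskal ranks at least $k_1$, $k_2$ and $k_3-g$. These numbers sum to $2(R-g)+2$. The second decomposition retains at most $\tilde R-g$ terms.

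Kruskal's theorem gives $\tilde R=R$ and, after reordering and rescaling,

$$\tilde U_r^{(1)}=U_r^{(1)},\quad\tilde U_r^{(2)}=U_r^{(2)},\quad\tilde U_r^{(3)}=U_r^{(3)}-\sum_{j\leq g}\mu_{rj}U_j^{(3)}\qquad(r>g).$$

Subtract the two decompositions and compare coefficients of $U_j^{(3)}$, $j\leq g$:

$$\tilde U_j^{(1)}\circ\tilde U_j^{(2)}=U_j^{(1)}\circ U_j^{(2)}+\sum_{r>g}\mu_{rj}\,U_r^{(1)}\circ U_r^{(2)}.$$

Suppose that the right side has $s\geq2$ nonzero terms. By Sylvester's inequality its rank is at least $\min(s,k_1)+\min(s,k_2)-s$. This is at least two, since $k_1,k_2\geq2$ and $k_1+k_2\geq R+2$. The left side has rank one, so all $\mu_{rj}$ vanish. ∎

**Theorem 4** *Assume (3). Then (1) is unique under either of the following conditions:*

*(a) for some $t\geq1$, the $t$-fold Khatri-Rao power of $\mathbf U^{(3)}$ has rank at least $(t+1)d+g$;*

*(b) $\mathbf U^{(3)}$ is generic, $I_3\geq3$ and $R\geq7(I_3-2)$.*

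*Proof.* We may assume $g\geq1$, so that $d\geq2$ by (5). Let $\tilde R\leq R$.

(a) The hypothesis implies $R\geq2d+g\geq d+2$, so $\delta\leq d$. By Corollary 2(a), the lost columns contribute at most $(t+1)d$ to the rank of the Khatri-Rao power. At least $g$ columns are therefore not lost, and Lemma 3 applies.

(b) Here $k_3=I_3$, so (5) gives $d\leq2(I_3-2)$ and $g\leq I_3-2$. Hence $R\geq3d+g\geq d+2$, and again $\delta\leq d$. For $I_3\geq3$ we have

$$3\delta\leq6(I_3-2)<\binom{I_3+2}{3}-I_3.$$

By Corollary 2(b) at most $3d$ columns are lost, and Lemma 3 applies. ∎

For example, take a generic $\mathbf U^{(3)}$ with 12 rows, and any $\mathbf U^{(1)},\mathbf U^{(2)}$ with 100 rows and maximal Kruskal rank. Case 1 of [2] covers $R\leq100$, and (2) covers $R\leq105$. Theorem 4 extends this to $R\leq110$. Example 1 below shows that uniqueness can fail at $R=111$.

## 3. CASE B: ARBITRARY $R$

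In this section the factors are unrestricted. A *curve* is a projective algebraic set whose components all have dimension one. Its degree is the sum of their degrees, and the empty set counts as a curve of degree zero. For a point $c$, let $\mathcal A_c$ be the sum of the terms of (1) whose third vector represents $c$. Define $\tilde{\mathcal A}_c$ likewise.

**Theorem 5** *For any two decompositions of $\mathcal A$ there is a curve $\Gamma\subset\mathbb P^{I_3-1}$, of degree $\gamma\leq\delta$, with the following properties.*

*(a) Every set $X$ disjoint from $\Gamma$ satisfies*

$$|m(X)-\tilde m(X)|\leq\binom{\delta+1}{2}-\binom{\gamma+1}{2}.$$

*(b) If $r_1=I_1$ and $r_2=I_2$, there are subspaces $E_1\subseteq\mathbb C^{I_1}$ and $E_2\subseteq\mathbb C^{I_2}$ whose codimensions sum to at most $\binom\delta2-\binom\gamma2$, such that for all $c\notin\Gamma$ every slice of $\mathcal A_c-\tilde{\mathcal A}_c$ vanishes as a bilinear form on $E_1\times E_2$.*

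For $\delta=0$ this recovers the uniqueness in Case 1 of [2].

To prepare the proof, project the first two modes onto the spans of the mode-1 and mode-2 vectors of $\mathcal A$. This changes neither $\mathcal A$ nor the third factors, and any zero vectors that it creates are harmless below. We may thus assume that the four factors in modes 1 and 2 have full row rank. Rescale so that a fixed linear form $\ell$ equals one at all third-factor columns.

We work in $\mathbb C^N$, $N=R+\tilde R$, with entry-wise multiplication. The product of two subspaces is the span of the products of their elements. Let $C$ be the row space of $[\mathbf U^{(3)}\ \tilde{\mathbf U}^{(3)}]$. It consists of the values of linear forms at the columns, and it contains the all-ones vector. Let $\pi_X$ set to zero the coordinates whose columns lie outside $X$.

A *pair* consists of subspaces $P,Q\subseteq\mathbb C^N$ with $CP\subseteq Q$. In particular, $P\subseteq Q$. Its *gap* is $\dim Q-\dim P$. That both decompositions sum to $\mathcal A$ means that

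$$P_0=\text{row space of }[\mathbf U^{(2)}\ \ \tilde{\mathbf U}^{(2)}],\qquad Q_0=\ker[\mathbf U^{(1)}\ \ {-\tilde{\mathbf U}^{(1)}}]$$

form a pair. Its gap is $\delta$.

A *step* replaces $(P,Q)$ by a pair $(P',Q')$ of smaller gap such that

$$P\subseteq P'\subseteq Q\subseteq Q'\ \text{ (up)}\qquad\text{or}\qquad P'\subseteq P\subseteq Q'\subseteq Q\ \text{ (down)}.$$

The following lemma describes the pairs that admit no step. Its use of submodularity comes from the isoperimetric method, in the linear form of [17].

**Lemma 6** *Let $(P,Q)$ be a pair of gap $e$ that admits no step. Then there is a curve $\Gamma$ of degree at most $e$ such that $\pi_{\{c\}}Q\subseteq P$ for all $c\notin\Gamma$.*

*Proof.* For $y\in C$, put

$$P_y=\{p\in P:yp\in P\},\qquad Q_y=\{q\in Q:yq\in Q\}.$$

We first show that a generic $y$ satisfies

$$Q=P+yP,\qquad Q_y=P.\tag{6}$$

For a subspace $V\subseteq P$, the pair $(V,P+CV)$ has gap at least $e$, since there is no down step. Call $V$ *tight* if this gap equals $e$. The gap is a submodular function of $V$, so sums and intersections of tight subspaces are tight. The space $P$ itself is tight.

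Let $a=\dim P/P_y$ and $b=\dim Q/Q_y$. The pair $(P+yP,Q+yQ)$ has gap $e-a+b$, and the pair $(P_y,Q_y)$ has gap $e+a-b$. They satisfy the inclusions for an up step and a down step, respectively. Hence $a=b$. Since $P+CP_y\subseteq Q_y$, it follows that $P_y$ is tight for every $y$.

Take a maximal chain $V_0\subsetneq\cdots\subsetneq V_s=P$ of tight subspaces. The smallest tight subspace $V_0$ lies in every $P_y$. Thus $CV_0\subseteq P$ and $\dim P/V_0=e$.

By tightness, the spaces $P+CV_j$ increase strictly. A generic $y$ therefore satisfies $yV_j\not\subseteq P+CV_{j-1}$ for all $j\geq1$. The tight space $V_{j-1}+(P_y\cap V_j)$ then differs from $V_j$, so it equals $V_{j-1}$. Descending from $j=s$ gives $P_y=V_0$. Hence $a=b=e$, which proves (6).

Next we construct a module whose support gives $\Gamma$. Let $\xi$ be an indeterminate, and let $M$ be the $\mathbb C[\xi]$-module $\mathbb C[\xi]\otimes Q$ modulo the relations $\xi p=yp$, $p\in P$. Choose a complement $H$ of $P$ in $Q$. Every nonzero relation has positive degree and leading coefficient in $P$. Together with (6), this gives

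$$M_t:=P+\xi P+\cdots+\xi^tP=P\oplus H\oplus\xi H\oplus\cdots\oplus\xi^{t-1}H,\qquad M=\bigcup_tM_t.\tag{7}$$

For $t\geq1$, multiplication by $\xi$ maps $M_t\setminus M_{t-1}$ into $M_{t+1}\setminus M_t$. Consequently, every finite-dimensional submodule of $M$ lies in $P$.

Substituting $y$ for $\xi$ defines a map $\mathrm{ev}:M\to\mathbb C^N$, which is injective on $Q+\xi Q$. Indeed, $q+yq'=0$ implies $q'\in Q_y=P$, and then $q+\xi q'=0$ in $M$.

For $z\in C$ and $q\in Q$, (6) gives $zq\in Q+yQ$. Let $\hat zq$ be the unique element of $Q+\xi Q$ that evaluates to $zq$. For $p\in P$ we have $\hat zp=zp$ and $\hat z(yp)=\xi\hat zp$. Thus $\hat z$ extends to a $\mathbb C[\xi]$-linear endomorphism of $M$, and $\mathrm{ev}\circ\hat z=z\cdot\mathrm{ev}$.

These endomorphisms commute. Indeed, for $p\in P$ both $\hat z\hat z'p$ and $\hat z'\hat zp$ lie in $Q+\xi Q$ and evaluate to $zz'p$, and $P$ generates $M$. Moreover, $\hat y=\xi$, and the all-ones vector acts as the identity.

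It follows that $M$ is a module over the polynomial ring of the affine chart $\ell=1$. Also, $\bigoplus_tM_t$ is a graded module over the ring of forms, generated by $P$. By (7), its Hilbert polynomial is $et+\dim P$. Its support therefore has dimension at most one, and the one-dimensional components form a curve $\Gamma$ of degree at most $e$ [18, Sec. I.7]. In the chart, this support is that of $M$.

Finally, let $c\notin\Gamma$ be a column; for other points $\pi_{\{c\}}=0$. Choose a polynomial $\psi$ on the chart that equals one at $c$, and vanishes on $\Gamma$ and at all columns different from $c$. For large $j$, the submodule $\psi^jM$ has finite support, hence finite dimension. It therefore lies in $P$. Evaluation gives $\pi_{\{c\}}Q=\mathrm{ev}(\psi^jQ)\subseteq P$. ∎

*Proof of Theorem 5.* Starting from $(P_0,Q_0)$, take steps until none is possible. Let $(P_*,Q_*)$ be the final pair, $e$ its gap, and $\Gamma$ the curve of Lemma 6. Then $\gamma\leq e\leq\delta$.

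(a) Put

$$\theta(P,Q)=\dim\pi_XQ-\dim(P\cap\pi_X\mathbb C^N).$$

Since $\tilde{\mathbf U}^{(1)}$ has full row rank, $Q_0$ projects onto the first $R$ coordinates. Since $\tilde{\mathbf U}^{(2)}$ has full row rank, a vector in $P_0$ is determined by its last $\tilde R$ coordinates. Hence $\theta(P_0,Q_0)\geq m(X)-\tilde m(X)$. The same holds with the decompositions interchanged.

An up step lowers $\theta$ by at most $\dim P'/P$, and a down step by at most $\dim Q/Q'$. Either number is at most the gap before the step. These gaps are distinct elements of $\{e+1,\ldots,\delta\}$, and Lemma 6 gives $\theta(P_*,Q_*)\leq0$. Summation proves (a).

(b) An up step enlarges $Q$, and a down step shrinks $P$, by a dimension at most the gap after the step. Hence

$$\dim\frac{Q_0+Q_*}{Q_0}+\dim\frac{P_0}{P_0\cap P_*}\leq\sum_{j=e}^{\delta-1}j\leq\binom\delta2-\binom\gamma2 .$$

The two terms on the left are the codimensions of

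$$E_1=\{\alpha:\alpha^T[\mathbf U^{(1)}\ \ {-\tilde{\mathbf U}^{(1)}}]\,Q_*=0\},\qquad E_2=\{\beta:[\mathbf U^{(2)}\ \ \tilde{\mathbf U}^{(2)}]^T\beta\in P_*\}.$$

For $c\notin\Gamma$ we have $\pi_{\{c\}}P_*\subseteq Q_*$. Thus, for $\alpha\in E_1$ and $\beta\in E_2$,

$$\alpha^T[\mathbf U^{(1)}\ \ {-\tilde{\mathbf U}^{(1)}}]\;\pi_{\{c\}}\;[\mathbf U^{(2)}\ \ \tilde{\mathbf U}^{(2)}]^T\beta=0.$$

Every slice of $\mathcal A_c-\tilde{\mathcal A}_c$ is a multiple of the matrix between $\alpha^T$ and $\beta$. ∎

As an application, we locate the counterexamples just beyond Kruskal's bound.

**Corollary 7** *Let $k_1+k_2+k_3=2R+1$, with $k_1,k_2<R$ and $R>\binom{k_3}{2}+1$. If (1) is not unique, then all columns of $\mathbf U^{(3)}$ lie on a rational normal curve of degree $k_3-1$.*

*Proof.* Here $g=1$ and $d=k_3-1\geq2$, and both (3) and $R\geq d+2$ hold. Take a different decomposition with $\tilde R\leq R$. By Lemma 3, all columns are lost and $\delta\leq d$.

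Suppose that the curve $\Gamma$ of Theorem 5 is not a rational normal curve of degree $d$. A component of degree $\gamma_i$ then spans a projective space of dimension at most $\min(\gamma_i,k_3-2)$. It therefore contains at most $\gamma_i+1\leq2\gamma_i$ columns. Theorem 5(a) gives

$$R\leq\binom{k_3}2-\binom{\gamma+1}2+2\gamma\leq\binom{k_3}2+1,$$

a contradiction. Hence $\Gamma$ is a rational normal curve with $\gamma=\delta=d$, and Theorem 5(a) leaves no column outside it. ∎

## 4. EXAMPLES

**Example 1.** We show that (3) cannot be relaxed for any third factor with $k_3=I_3\geq2$. Let $1\leq k_2\leq R+1-I_3$. Choose $c$ outside all hyperplanes spanned by columns of $\mathbf U^{(3)}$. Modulo $c$, the columns form an $((I_3-1)\times R)$ matrix whose maximal minors are all nonzero. A basis matrix of its kernel has the same property.

Take $k_2$ generic kernel vectors as the rows of $\mathbf U^{(2)}$. This matrix has Kruskal rank $k_2$, and $\sum_rU_r^{(2)}\circ U_r^{(3)}=b\circ c$ for some $b$. As in [19], such a relation allows a term to be exchanged. For every $\mathbf U^{(1)}$,

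$$\mathcal A=U_1^{(1)}\circ b\circ c+\sum_{r=2}^R\big(U_r^{(1)}-U_1^{(1)}\big)\circ U_r^{(2)}\circ U_r^{(3)},$$

so (1) is not unique. Modes 1 and 2 may be interchanged. Under condition (b) of Theorem 4, inequality (3) is therefore necessary and sufficient for uniqueness for all pairs with Kruskal ranks $k_1,k_2$.

Inequality (3) and genericity do not suffice without a condition on $R$. A generic $(4\times4\times4)$ tensor of rank 6 satisfies (3) and has two PARAFACs [11].

**Example 2.** We use multiplication by interpolation, as in [20]. Let $Y\subseteq\mathbb P^{I_3-1}$ be a nonempty algebraic set without isolated points. On $Y$, multiplication of forms of degree $t-1$ by linear forms is a tensor with $r_1=h_Y(t)$ and $r_2=h_Y(t-1)$.

Take $R=h_Y(t)$ points $c_r\in Y$ on which interpolation in degree $t$ is unique, with Lagrange forms $f_r$. The identity

$$\phi z=\sum_{r=1}^Rf_r\,\phi(c_r)\,z(c_r)$$

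is a decomposition with third factor $[c_1\ldots c_R]$. It is a PARAFAC because $R=r_1$. A second such set can be chosen to avoid any given finite set. Then all columns are lost, and $\delta=h_Y(t)-h_Y(t-1)$.

First let $Y$ be any curve, and let $t$ be large. Then $\delta=\deg Y$, and the first set can contain any prescribed finite subset of $Y$.

- Prescribe the $u\delta$ points of $Y$ on a generic hypersurface of degree $u$, and let the second set avoid them. This gives equality in Theorem 1.
- Prescribe more than $\delta^2+\binom{\delta+1}2$ points on each component. Bézout's theorem then forces $\Gamma=Y$ in Theorem 5. Thus every curve of degree $\delta$ occurs.

Next let $Y=\mathbb P^2$ and $t=\delta-1\geq1$, with two generic sets of $\binom{\delta+1}2$ points. A curve of degree $\gamma$ contains at most $\gamma(\gamma+3)/2\leq2\binom{\gamma+1}2$ of all these points. One of the sets therefore has at least $\binom{\delta+1}2-\binom{\gamma+1}2$ points off the curve. No choice of $\Gamma$ improves the bound in Theorem 5(a).

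These examples also determine how much of a generic third factor can be lost.

**Theorem 8** *Let $\mathbf U^{(3)}$ be generic and $\Delta\geq1$, with $R$ sufficiently large in terms of $I_3$ and $\Delta$. Let $\Lambda$ be the largest number of lost columns over all pairs of PARAFACs with $\delta\leq\Delta$ in which the first has third factor $\mathbf U^{(3)}$. The dimensions $I_1,I_2$ are free. Then:*

*(a) $\Lambda=R$ if $I_3=2$;*

*(b) $\Lambda=\Delta(\Delta+3)/2$ if $I_3=3$;*

*(c) $\Lambda=\Theta\big(\Delta^{(I_3-1)/(I_3-2)}\big)$ for fixed $I_3\geq3$, as $\Delta\to\infty$;*

*(d) $\Lambda=2\Delta$ if $\binom{I_3}2>2\Delta$.*

*Proof.* For the lower bounds, place tensors from Example 2 in diagonal blocks of the slices. Add a $(1\times1)$ block for each unused column, and choose the second sets to avoid all columns of $\mathbf U^{(3)}$. The values of $\delta$ add up, and $r_1=R$, so both decompositions are PARAFACs.

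For (a), use $Y=\mathbb P^1$ and $t=R-1$. For (b), use the smooth plane curve of degree $\Delta$ through $\Delta(\Delta+3)/2$ columns, with $t=\Delta$. For (c), use $Y=\mathbb P^{I_3-1}$ and the largest $t$ with $\binom{t+I_3-2}{t}\leq\Delta$; this loses $\binom{t+I_3-1}{t}$ columns. For (d), use $\Delta$ blocks, each a line through two columns, with $t=1$.

We turn to the upper bounds. In (b), a curve of degree $\gamma$ contains at most $\gamma(\gamma+3)/2$ columns. By Theorem 5(a), at most $\binom{\Delta+1}2+\gamma\leq\Delta(\Delta+3)/2$ columns are lost. For (c), Corollary 2(b) applies with some $u=O(\Delta^{1/(I_3-2)})$. For (d), it applies with $u=2$. ∎

## 5. CONCLUSION

For a generic third factor with $I_3\geq3$ and $R\geq7(I_3-2)$, the uniqueness range $R\leq\min(I_1,I_2)$ of [2] extends to $R\leq\min(I_1,I_2)+I_3-2$ for all first and second factors of maximal Kruskal rank. It extends no further. For arbitrary factors, two decompositions can differ in the third mode only along a curve of degree at most $\delta$ and in at most $\binom{\delta+1}2$ other columns each.

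The results concern exact decompositions and do not provide an algorithm. We do not claim that the constant 7 is optimal.
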